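# Exact Factorization Updates in Nearly Quadratic Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roundoff-error-free (REF) LU and Cholesky factorizations allow sequences of related linear systems to be solved exactly. Escobedo showed that the REF factorization of an $n\times n$ integer matrix with $\ell$-bit entries can be updated after a rank-one change in $O(n^2)$ operations on long integers, which amounts to $\tilde O(n^3\ell)$ bit operations. This paper lowers the exponent from 3 to 2 by holding the factors implicitly. After $n^{3+o(1)}\tilde O(\ell)$ preprocessing, a deterministic algorithm performs each rank-one update in $n^{2+o(1)}\tilde O(\ell)$ bit operations in the worst case and returns all of the new pivots exactly. Within the same bound it returns any row of $L$, any column of $U$, a forward substitution vector, or the exact solution of a linear system. All matrices and vectors in the sequence must have $\ell$-bit integer entries, and the leading principal minors must remain nonzero. An update that would make one vanish is detected and rejected. No assumption is made on conditioning. The exponent 2 is optimal for algorithms that write out the pivots, and the exponent 3 is unavoidable for those that write out the whole factors.

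## 1. Introduction

Quasi-Newton methods, active-set methods and the simplex algorithm all solve long sequences of systems of linear equations (SLEs) whose matrices differ by rank-one terms. When the outcome must be certified, these systems have to be solved exactly. The REF framework does so with triangular factors whose entries are minors of the input, and Escobedo (2022) gave it a rank-one update that uses $O(n^2)$ arithmetic operations.

This count matches that of floating-point updates, but the operands have about $n\ell$ bits. The bit complexity of an update is therefore cubic in $n$, and so is that of the substitutions that follow it. Yet the matrix, its pivots and the exact solution of an SLE each occupy only $\tilde O(n^2\ell)$ bits. It is natural to ask whether an exact factorization can be maintained at a cost near this smaller figure.

This paper shows that it can, provided that the leading principal minors stay nonzero and the off-diagonal entries of the factors are produced on request. The factorization is represented by a tree of integer matrices. From one level to the next the order of the matrices shrinks and their entries lengthen by about the same factor. An update passes through the tree by matrix-vector products, at about the same cost on every level. There are three contributions:

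1. A compression theorem that replaces the inverse of an integer matrix, exactly, by the inverse of a smaller integer matrix plus a remainder with short entries.
2. A deterministic rank-one update with worst-case bit complexity $n^{2+o(1)}\tilde O(\ell)$ (Theorem 3). It needs no nonvanishing hypothesis on the forward substitution vectors.
3. Forward substitution, retrieval of rows of $L$ and columns of $U$, and exact solution of SLEs within the same bound.

Section 2 reviews earlier work and fixes the assumptions. Section 3 proves the compression theorem. Section 4 presents and analyzes the update algorithm and works through an example. Section 5 discusses limitations.

## 2. Background

### 2.1. Rank-one Updates and Exact Linear Algebra

Updates of triangular factors in $O(n^2)$ operations go back to Bennett (1965) and Gill et al. (1974). In the REF setting, Escobedo and Moreno-Centeno (2017) treated row and column replacement, Escobedo (2022) treated general rank-one changes, and Chen et al. (2021) developed sparse updates. These algorithms store the factors explicitly. Fisikopoulos and Peñaranda (2012) maintain an exact determinant through an explicit adjugate, which also has cubic bit size.

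The dynamic inverse algorithms of van den Brand et al. (2019) are analyzed in field operations. Anand et al. (2024) study bit complexity for dynamic algebraic formulas, with approximate outputs and bounds that depend on condition numbers. A single SLE can be solved exactly from scratch, with randomization, in $\tilde O(n^\omega\ell)$ bit operations, where $\omega$ is the exponent of matrix multiplication (Storjohann 2005). To our knowledge, no earlier method maintains an exact LU factorization in nearly quadratic bit complexity per update.

Several known ideas are used below.

- Lemma 2 is a deterministic form of the outer product adjoint formula of Storjohann (2015).
- Lemma 3 is complete pivoting, analyzed by a backward error argument in the manner of Wilkinson (1961).
- Trading long entries for extra rows and columns is known as partial linearization (Gupta et al. 2012, Birmpilis et al. 2023).
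- A recursion in which dimension falls as entry size grows was used by Jeannerod and Villard (2005) to invert generic polynomial matrices.
- Rebuilding a data structure in the background is a standard device (Overmars 1983).

We also need exact inversion as a subroutine. The cubic bound of Storjohann (2015) depends on the condition number, and the condition-free bound recorded by Reuter (2026) has the exponent of a rectangular matrix product. Lemma 4 therefore proves the auxiliary bound that is required.

### 2.2. The Roundoff-error-free Factorization Framework

Let $[k]=\{1,\dots,k\}$, and let $\|M\|$ be the largest absolute value of an entry of $M$. Write $M[I,J]$ for a submatrix and put $M[I]=M[I,I]$. When $M[I]$ is nonsingular, $M/I$ denotes its Schur complement in $M$. We use the standard identities

$$
\det (M/I)[I',J']=\frac{\det M[I\cup I',\,I\cup J']}{\det M[I]},\qquad (M/I)/I'=M/(I\cup I'). \tag{1}
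$$

In the first, the indices of $I$ are listed first. In the second, either side is defined exactly when the other is. We also use Jacobi's identity: every minor of $M^{-1}$ is, up to sign, a minor of $M$ divided by $\det M$.

Logarithms are binary, $\tilde O$ hides polylogarithmic factors, and bit operations are counted in a random-access model. Arithmetic and extended greatest common divisors (GCDs) on $p$-bit integers cost $\tilde O(p)$ (von zur Gathen and Gerhard 2013).

The *pivots* of $A\in\mathbb Z^{n\times n}$ are $\rho_k=\det A[[k]]$, with $\rho_0=1$. When they are nonzero, the REF factorization is $A=LD^{-1}U$, where $D=\operatorname{diag}(\rho_{k-1}\rho_k)$ and

$$
l_{ik}=\det A[[k-1]\cup\{i\},[k]],\qquad u_{kj}=\det A[[k],[k-1]\cup\{j\}]\qquad(i,j\ge k).
$$

For symmetric positive definite $A$ we have $U=L^T$, which gives the REF Cholesky factorization.

REF forward substitution produces the vectors $\mathbf y=(LD^{-1})^{-1}\mathbf v$ and $\mathbf z=(U^TD^{-1})^{-1}\mathbf w$. The entry $y_k$ is the determinant of $A[[k]]$ with its last column replaced by $\mathbf v_{[k]}$. Likewise, $z_k$ is the determinant of $A[[k]]$ with its last row replaced by $\mathbf w_{[k]}^T$ (Escobedo and Moreno-Centeno 2015).

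An *update* replaces $A$ by $\hat A=A+\mathbf v\mathbf w^T$. An integer multiplier can be absorbed into $\mathbf v$, so downdates are included. Hats mark quantities that belong to $\hat A$.

**Assumption 1.** The order is $n\ge2$. Every matrix in the sequence, every update vector and every right-hand side has integer entries of absolute value at most $2^\ell$, for a known integer $\ell\ge1$.

**Assumption 2.** The initial matrix has nonzero pivots. An update is carried out only if $\hat A$ also has nonzero pivots.

Assumption 2 says that the factorizations exist without permutations. It holds automatically for positive definite sequences, and the algorithm checks it at every update.

### 2.3. Updating the REF Factorizations

The main theorem of Escobedo (2022) obtains $\hat L$ and $\hat U$ from $L$ and $U$ provided that $y_k z_k\ne0$ for $2\le k<n$. Separate adjustments, including permutations, deal with the other cases. The cost is $\tilde O(n^3\ell)$ bit operations. The following observation shows what kind of improvement is possible.

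**Proposition 1.** *Let $\ell\ge2$. In the worst case, writing the updated pivots in binary takes $\Omega(n^2\ell)$ bits, and writing $\hat L$ takes $\Omega(n^3\ell)$ bits.*

*Proof.* Let $s=2^{\ell-1}$, $A=sI$, $\mathbf v=s\mathbf 1$ and $\mathbf w=\mathbf 1$. Then $\hat\rho_k=(k+1)s^k$, and $\hat l_{ik}=s^k$ for $i>k$. Summing the lengths gives both bounds. ∎

A subcubic update must therefore leave most of the factorization implicit.

## 3. Theoretical Insights

Call a rational matrix **$H$-bounded** if all its minors have absolute value at most $2^H$ and have a common denominator at most $2^H$. Such a matrix is stored as an integer matrix over its least common denominator, so the stored integers have $O(H)$ bits.

Throughout this section, matrices have at most $N$ rows and columns, and

$$H\ge N\log 2N.$$

They are padded with zeros when square matrices are needed. All implied constants are absolute. By Hadamard's inequality, a matrix with entries at most $2N$ in absolute value has minors of size $2^{O(H)}$.

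**Lemma 1.** *Sums and products of two $H$-bounded matrices are $O(H)$-bounded. If $G$ is an $H$-bounded integer matrix, then every Schur complement $G/I$ is $H$-bounded. So is the inverse of every nonsingular principal submatrix of $G$ or of $G/I$.*

*Proof.* A minor of a sum is a signed sum of at most $4^N$ products of a minor of one summand and a minor of the other. This also bounds its magnitude when nothing is known about denominators. For products, the Cauchy–Binet formula gives at most $2^N$ such terms. The remaining claims follow from (1) and Jacobi's identity, because $((G/I)[I'])^{-1}$ is a submatrix of $G[I\cup I']^{-1}$. ∎

A **graded sum** is an expression

$$
F=\sum_{t=1}^{r}\frac{\mathbf a_t\mathbf b_t^T}{s_t},\qquad r\le N,
$$

where the $s_t\ge2$ are integers with $s_{t+1}\mid s_t$, and $\mathbf a_t,\mathbf b_t$ are integer vectors with $\|\mathbf a_t\|,\|\mathbf b_t\|\le s_t$. Its *weight* is $\sum_t\log s_t$. The next two lemmas show that one graded sum accounts for the denominators of a bounded matrix and another accounts for its magnitude.

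**Lemma 2.** *Given an $H$-bounded matrix $M$, a graded sum $F$ of weight at most $H$ such that $M-F$ is integral can be found in $\tilde O(N^2H)$ bit operations.*

*Proof.* For a rational matrix $W$, let $\Gamma(W)\subset(\mathbb Q/\mathbb Z)^N$ be the group generated by its columns. The covolume of the lattice generated by the columns of $[I\ M]$ is the GCD of the maximal minors of that matrix. Up to sign these are minors of $M$, so the covolume is at least $2^{-H}$. Hence $|\Gamma(M)|\le2^H$.

Start with $W=M\bmod\mathbb Z$. While $W\ne0$, let $s$ be its least common denominator and put $Y=sW\bmod s$. No prime factor of $s$ divides all entries of $Y$.

We first find integer vectors with $\mathbf f^TY\mathbf g\equiv1\pmod s$. Set $\mathbf a=\mathbf 0$ and visit the columns $Y_j$ in order. Let $d$ be the GCD of $s$ and the entries of $\mathbf a$. Put

$$g_j=s/\gcd(s,d^{\lceil\log s\rceil}),$$

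computing the power modulo $s$, and add $g_jY_j$ to $\mathbf a$ modulo $s$. Consider a prime $p\mid s$. If $\mathbf a$ was nonzero modulo $p$, it is unchanged modulo $p$. Otherwise it becomes a unit multiple of $Y_j$ modulo $p$. The final vector $\mathbf a\equiv Y\mathbf g$ is therefore nonzero modulo every $p\mid s$. The same procedure applied to the row $\mathbf a^T$, followed by one modular inversion, gives $\mathbf f$.

Let $\mathbf b=Y^T\mathbf f\bmod s$. Record the term $\mathbf a\mathbf b^T/s$ and continue with

$$W'=W-\mathbf a\mathbf b^T/s\equiv(I-\mathbf a\mathbf f^T)W\pmod{\mathbb Z}.$$

The element $\mathbf a/s\equiv W\mathbf g$ lies in $\Gamma(W)$ and has order $s$. Since $\mathbf f^T\mathbf a\equiv1\pmod s$, the map $\mathbf x\mapsto\mathbf a\mathbf f^T\mathbf x$ is a projection of $\Gamma(W)$ onto the cyclic group that $\mathbf a/s$ generates. Thus $\Gamma(W)\cong\mathbb Z/s\mathbb Z\oplus\Gamma(W')$, and the denominator of $W'$ divides $s$.

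It follows that the process stops, with $\Gamma(M)\cong\bigoplus_{t\le r}\mathbb Z/s_t\mathbb Z$. Hence $\prod_t s_t\le2^H$. A prime factor of $s_r$ divides every $s_t$ and $\Gamma(M)$ has $N$ generators, so $r\le N$. Step $t$ costs $\tilde O(N^2\log s_t)$, and these costs sum to $\tilde O(N^2H)$. ∎

**Lemma 3.** *Given an $H$-bounded matrix $M$, a graded sum $F$ of weight $O(H)$ such that every $s_t$ is a power of two and $\|M-F\|\le2N$ can be found in $\tilde O(N^2H)$ bit operations.*

*Proof.* Round $M$ to a nearest integer matrix $W_1$. While $W_t\ne0$, choose an entry $p_t$ of largest absolute value, with column $\mathbf c_t$ and row $\mathbf r_t^T$. Let $W_{t+1}$ be $W_t-\mathbf c_t\mathbf r_t^T/p_t$ rounded to nearest integers. The chosen row and column become zero and stay zero, so there are $r\le N$ steps. Collecting the rounding errors gives

$$
\sum_{t=1}^r\frac{\mathbf c_t\mathbf r_t^T}{p_t}=M+R,\qquad\|R\|\le\frac{N+1}{2}\le N.
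$$

Restrict the left side to the pivot rows and columns, in pivot order. It becomes the product of a lower triangular matrix with diagonal $(p_t)$, the matrix $\operatorname{diag}(1/p_t)$, and an upper triangular matrix with diagonal $(p_t)$. Therefore $\prod_t|p_t|$ is the absolute value of a minor of $M+R$. By the expansion in Lemma 1, this is $2^{O(H)}$. Step $t$ costs $\tilde O(N^2\log(2|p_t|))$, so the total cost is $\tilde O(N^2H)$.

Let $s_t$ be the least power of two exceeding $|p_t|$. Put $\mathbf a_t=\mathbf c_t$, and let $\mathbf b_t$ be $s_t\mathbf r_t/p_t$ rounded to nearest integers. Each entry of each term changes by at most $1/2$, and $\sum_t\log s_t=O(H)$. Sorting the terms by decreasing $s_t$ gives the graded sum. ∎

**Lemma 4.** *(a) Two $H$-bounded matrices can be multiplied exactly in $\tilde O(N^2H)$ bit operations.*

*(b) A nonsingular integer matrix $G$ with $\|G\|\le2^\beta$, where $\beta\ge\log2N$, can be inverted exactly in $\tilde O(N^3\beta)$ bit operations.*

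*Proof.* (a) In a graded sum of weight $O(H)$ we have $\log s_t=O(H/t)$. Collect the terms with $2^j\le t<2^{j+1}$ into a group $F_j=P_jQ_j/\sigma_j$, where $\sigma_j=s_{2^j}$. The integer factors $P_j,Q_j$ have inner dimension at most $2^j$ and entries at most $\sigma_j$ in absolute value. There are $O(\log 2N)$ groups, and $H/2^j\ge\log2N$. Classical multiplication through the factors gives the following fact.

> ($\ast$) If $Z$ is an integer matrix with $O(H/2^j)$-bit entries, then $F_jZ$ and $ZF_j$ can be computed in $\tilde O(N^2H)$ bit operations.

Taking $Z=I$ shows that a graded sum can be expanded within this bound. Two graded sums can also be multiplied within it: for each pair of groups, expand the one of larger index and use its numerator as $Z$.

Write the two matrices as $M=F+R$ and $M'=F'+R'$, so that

$$MM'=FF'+FR'+RF'+RR'.$$

First use the decompositions of Lemma 2. Then $R$ and $R'$ are integral. Modulo $\mathbb Z$, the term $RR'$ vanishes and $F_jR'$ depends only on $R'\bmod\sigma_j$. The term $RF'$ is symmetric to $FR'$. Thus ($\ast$) yields $MM'\bmod\mathbb Z$.

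Next use the decompositions of Lemma 3. Then $\|R\|,\|R'\|\le2N$ and $\|F_j\|\le N\sigma_j$. In $F_jR'$, round $R'$ to $\log\sigma_j+6\lceil\log2N\rceil$ binary places and apply ($\ast$). Treat $RF'$ in the same way. In $RR'$, round both factors to $6\lceil\log 2N\rceil$ places and multiply classically, at cost $\tilde O(N^3)$. At most $2N+1$ products have been approximated, each with error at most $(2N)^{-4}$, so the total error is below $1/2$. This approximation and the fractional part together determine $MM'$.

(b) The matrix $G^TG$ is positive definite and $H$-bounded for some $H=O(N\beta)$. Invert it by the block recursion

$$
S^{-1}=\begin{bmatrix}V+VS_{12}WS_{21}V&-VS_{12}W\\-WS_{21}V&W\end{bmatrix},\qquad V=S_{11}^{-1},\quad W=(S_{22}-S_{21}VS_{12})^{-1},
$$

splitting each matrix into nearly equal halves. Every matrix to be inverted is a principal submatrix of $G^TG$ or of one of its Schur complements. By Lemma 1, all operands are $O(H)$-bounded, with a constant independent of the recursion depth.

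By (a), a call of order $m$ costs $\tilde O(m^2H)$ apart from its two recursive calls. The total is $\tilde O(N^2H)$. One more product gives $G^{-1}=(G^TG)^{-1}G^T$. ∎

The following theorem is the basis of the update algorithm. It is an exact identity in which all the integers are short.

**Theorem 1.** *There is an absolute integer constant $c\ge1$ with the following property. Let $m\le N$ and $\lambda$ be positive integers with $H=m\lambda\ge N\log2N$, and let $M$ be a square $H$-bounded matrix. In $\tilde O(N^2H)$ bit operations one can compute integer matrices $P,C,Q,Z$ and a positive integer $\delta$ such that*

$$
M=PC^{-1}Q+Z/\delta, \tag{2}
$$

*where $C$ is nonsingular of order at most $cm$ and $\delta,\|P\|,\|C\|,\|Q\|,\|Z\|\le2^{c\lambda}$.*

*Proof.* Put $X=2^\lambda$ and note that $X\ge2N$. Integers are expanded in radix $X$, with the sign carried by the digits. Let $\Delta_e$ be the lower bidiagonal matrix of order $e$ with $1$ on the diagonal and $-X$ below it. The entries of $\Delta_e^{-1}$ are $X^{i-j}$ for $i\ge j$.

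Call an expression $PC^{-1}Q$ with integer entries at most $X$ in absolute value a *realization*, and call the order of $C$ its order. Realizations are added by concatenating the outer factors and placing the middle matrices on a block diagonal.

*Step 1: removing large denominators.* Apply Lemma 2 to $M$, and let $F$ be the sum of the terms with $s_t>X$. For one such term $\mathbf a\mathbf b^T/s$, let $e$ be least with $s<X^e$. Then $e\le2(\log s)/\lambda$.

Let $\boldsymbol\xi=\Delta_e^{-1}\mathbf e_1=(1,X,\dots,X^{e-1})^T$. Expansion into digits gives $\mathbf a=P_a\boldsymbol\xi$, $\mathbf b=P_b\boldsymbol\xi$ and $s=\mathbf d^T\boldsymbol\xi$. Let $S$ be $\Delta_e$ with its first row replaced by $\mathbf d^T$. The kernel of the last $e-1$ rows of $S$ is spanned by $\boldsymbol\xi$, and $S\boldsymbol\xi=s\mathbf e_1$. Hence $S$ is nonsingular, $S^{-1}\mathbf e_1=\boldsymbol\xi/s$, and

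$$
\frac{\mathbf a\mathbf b^T}{s}=\begin{bmatrix}P_a&0\end{bmatrix}\begin{bmatrix}S&-\mathbf e_1\mathbf e_1^T\\0&\Delta_e^T\end{bmatrix}^{-1}\begin{bmatrix}0\\P_b^T\end{bmatrix}.
$$

Thus $F$ has a realization of order at most $4H/\lambda=4m$.

Put $M'=M-F$. Let $\delta$ be the largest $s_t\le X$, or $1$ if there is none. By the divisibility chain, $\delta M'$ is integral. By the Cauchy–Binet formula and Hadamard's inequality, the minors of $F$ are at most $2^NN^N\prod_t s_t$ in absolute value, and they have the common denominator $\prod_t s_t$. So $M'$ is $O(H)$-bounded.

*Step 2: removing large magnitudes.* Apply Lemma 3 to $M'$. The terms with $s_t\le X$ contribute at most $NX$ to any entry.

For a term with $s>X$, let $e$ be least with $s\le X^e$. These values of $e$ sum to $O(m)$. After multiplying $\mathbf b$ by the integer $X^e/s$, the term has the form $\mathbf a\mathbf b^T/X^e$ with $\|\mathbf a\|,\|\mathbf b\|\le X^e$. Write $\mathbf a=\sum_{i=0}^e\mathbf a^{(i)}X^i$ and $\mathbf b=\sum_{j=0}^e\mathbf b^{(j)}X^j$, and define the truncated product

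$$
Y=\sum_{i+j\ge e}X^{i+j-e}\,\mathbf a^{(i)}\mathbf b^{(j)T}
=\begin{bmatrix}\mathbf a^{(0)}&\cdots&\mathbf a^{(e)}\end{bmatrix}\Delta_{e+1}^{-1}\begin{bmatrix}\mathbf b^{(e)}&\cdots&\mathbf b^{(0)}\end{bmatrix}^T.
$$

The matrix $Y$ is *integral* and has a realization of order $e+1$. Moreover,

$$
\left\|\frac{\mathbf a\mathbf b^T}{X^e}-Y\right\|\le eX^2\sum_{k=0}^{e-1}X^{k-e}\le2eX.
$$

Let $R$ be $M'$ minus all the matrices $Y$. Since they are integral, $Z=\delta R$ is integral. Also $\|R\|\le2N+NX+O(mX)=2^{O(\lambda)}$. Adding the realizations from the two steps gives (2).

*Cost.* Lemmas 2 and 3 and the expansion of $F$ cost $\tilde O(N^2H)$. An entry of $Y$ is found by multiplying two digit polynomials and evaluating the upper part of the product at $X$, at cost $\tilde O(e\lambda)$. Adding the matrices $Y$ in order of increasing $e$ keeps the total cost per entry at $\tilde O(m\lambda)=\tilde O(H)$. ∎

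## 4. Implicit REF Rank-One Update Algorithm

Section 4.1 describes the algorithm and proves it correct. Section 4.2 bounds its cost, and Section 4.3 gives an example.

### 4.1. Description and Correctness

Updates will be represented by appending a row and a column. A **node** stores a square integer matrix $B$. Its indices consist of a set $\Omega$ of *hidden* indices and an ordered list of *visible* indices, numbered $1,\dots,m$. The node maintains the invariant

$$
B[\Omega\cup[k]]\ \text{ is nonsingular for } 0\le k\le m. \tag{3}
$$

A *border* $(\mathbf c,\mathbf r,\gamma)$ defines the matrix $B^+=\begin{bmatrix}B&\mathbf c\\\mathbf r^T&\gamma\end{bmatrix}$, whose new index is denoted by $*$. A node supports two operations on a border.

- **Probe** leaves the node unchanged and returns the $2\times2$ matrices
$$\Theta_k=\big(B^+/(\Omega\cup[k-1])\big)[\{k,*\}],\qquad k=1,\dots,m.$$
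- **Commit** replaces $B$ by $B^+$ and makes $*$ hidden. It is called only when (3) is preserved.

**Children.** Fix a moment in the life of a node, called a *snapshot*, and an interval $J$ of visible indices. Let $E$ consist of the indices hidden at the snapshot and the visible indices preceding $J$. By (3), $B[E]$ is nonsingular. Use Theorem 1 to write

$$B[E]^{-1}=PC^{-1}Q+Z/\delta.$$

If $E$ is empty, all these matrices are empty and $\delta=1$.

At any later time, let $T$ be the set of indices appended since the snapshot, and put $I=J\cup T$. The *child* for $J$ is the node with matrix

$$
B'=\begin{bmatrix}\delta C&\delta\,Q\,B[E,I]\\[2pt] \delta\,B[I,E]\,P&\ \delta B[I]-B[I,E]\,Z\,B[E,I]\end{bmatrix}. \tag{4}
$$

Its visible indices are $J$. Its hidden indices are $T$ together with the index set $\Omega_C$ of $C$.

**Lemma 5.** *A border of $B$ induces a border of $B'$ that can be computed with a constant number of matrix-vector products. The child satisfies (3). For $k\in J$, probing the child with the induced border returns $\delta\Theta_k$.*

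*Proof.* Appending an index to $T$ leaves the existing entries of (4) unchanged. The new column consists of $\delta Q B[E,*]$ and $\delta B[I,*]-B[I,E](ZB[E,*])$, and the new row is analogous. By (2),

$$
B'/\Omega_C=\delta\big(B[I]-B[I,E](Z/\delta+PC^{-1}Q)B[E,I]\big)=\delta\,(B/E)[I].
$$

The same identity holds with the temporary index $*$ included. For $k\in J$, the union of $E$, $T$ and the indices of $J$ preceding $k$ is $\Omega\cup[k-1]$, where $\Omega$ is the parent's current hidden set. Both remaining claims now follow from (1). ∎

**The tree.** Put

$$
h=\lceil\sqrt{\log2n}\,\rceil,\qquad q=2^h,\qquad m_i=q^{h-i}\quad(0\le i\le h).
$$

Then $2n\le m_0\le n2^{O(h)}$. A node at level $i$ has $m_i$ visible indices. If $i<h$, these are divided into $q$ intervals of length $m_{i+1}$, with one child for each interval. Such a node handles a probe or a commit by passing the induced borders to its children. Nodes at level $h$ answer probes by direct elimination.

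With $c$ as in Theorem 1, set $\kappa=c+4$ and

$$
N_i=\kappa m_i,\qquad \beta_0=\ell+\lceil\log2N_0\rceil,\qquad \lambda_i=2\kappa q\beta_i,\qquad \beta_{i+1}=(2c+1)\lambda_i.
$$

A node at level $i$ applies Theorem 1 with $(N,m,\lambda)=(N_i,m_{i+1},\lambda_i)$.

**Renewal.** Children grow with each commit, so they are replaced periodically. A node at level $i<h$ divides its commits into *epochs* of $m=m_{i+1}$ commits. An active family of $q$ children answers all probes and receives all commits. The first family is built when the node is built.

The start of each epoch is the snapshot for the next family. No copy is needed, because commits only append rows and columns.

- If $m=1$, the next family is built and brought up to date during the single commit of the epoch.
- Otherwise $m$ is even. The work of building the next family, with all its descendants, is spread evenly over the first $m/2$ commits. During each of the last $m/2$ commits, that family receives two of the epoch's borders, in their original order.

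At the end of the epoch the new family is up to date. It becomes active, and the storage of the old family is reused. Each child thus receives at most $2m_{i+1}$ commits in its life. Each commit of the parent causes at most $3q$ commits of children.

**The root.** Embed $A$ in the matrix of order $m_0$

$$
\tilde A=\operatorname{diag}\left(\begin{bmatrix}A&0\\-I_n&I_n\end{bmatrix},\ I_{m_0-2n}\right).
$$

Its $k$th leading principal minor is $\rho_{\min(k,n)}$, and we extend the notation $\rho_k,y_k,z_k$ to $\tilde A$. The root starts with $B=\tilde A$ and no hidden indices. The *border of* $(\mathbf v,\mathbf w)$ has $\mathbf c=-\mathbf v$ and $\mathbf r=\mathbf w$ on the first $n$ visible indices, zeros on all other indices, and $\gamma=1$.

The current $A$ is also stored explicitly. The root is renewed by the schedule above, with epochs of $m_0$ updates. The snapshot is a copy of the current $\tilde A$, and the new root receives the borders of the pairs $(\mathbf v,\mathbf w)$ accepted during the epoch.

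> **Algorithm 1: Implicit REF Rank-One Update**
>
> **Input:** $\mathbf v,\mathbf w\in\mathbb Z^n$.
>
> 1. Probe the root with the border of $(\mathbf v,\mathbf w)$, obtaining $\Theta_1,\dots,\Theta_{m_0}$.
> 2. Set $\rho_0=1$. For $k=1,\dots,2n$, compute
> $$\rho_k=\rho_{k-1}(\Theta_k)_{11},\quad y_k=-\rho_{k-1}(\Theta_k)_{12},\quad z_k=\rho_{k-1}(\Theta_k)_{21},\quad \hat\rho_k=\rho_{k-1}\det\Theta_k.$$
> 3. If some $\hat\rho_k$ is zero, reject the update. Otherwise commit the border and set $A\leftarrow A+\mathbf v\mathbf w^T$.
> 4. **Return** $\hat\rho_1,\dots,\hat\rho_n$.

**Theorem 2.** *Under Assumptions 1 and 2, every node at level $i$ satisfies (3), has order at most $N_i$, and has entries of absolute value at most $2^{\beta_i}$. The last two bounds also hold with a temporary border attached. Step 2 of Algorithm 1 computes the pivots of $A$, the forward substitution vectors, and the leading principal minors of $\hat A$ exactly.*

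*Proof.* The root has order at most $3m_0+1\le N_0$ and entries at most $2^\ell$. Suppose that the size bounds hold at level $i<h$, and put

$$H_i=m_{i+1}\lambda_i=2N_i\beta_i.$$

Since $\beta_i\ge\log2N_i$, we have $H_i\ge N_i\log2N_i$, and Hadamard's inequality shows that $B$ is $H_i$-bounded. By Lemma 1 so is $B[E]^{-1}$, and Theorem 1 applies.

A child has order at most $cm_{i+1}+m_{i+1}+2m_{i+1}+1\le N_{i+1}$. Using $2N_i\le2^{\beta_i}$ and $\lambda_i\ge4\beta_i$, every entry of (4) is at most $2^{(2c+1)\lambda_i}=2^{\beta_{i+1}}$ in absolute value. The size bounds follow by induction.

Let the root have been started from $\tilde A_0$, and let $V,W$ hold the padded update vectors committed since then. Its matrix is

$$
B=\begin{bmatrix}\tilde A_0&-V\\W^T&I\end{bmatrix},\qquad\text{so that}\qquad B/\Omega=\tilde A_0+VW^T=\tilde A.
$$

Hence (3) at the root says precisely that the pivots of $A$ are nonzero, and Step 3 preserves this. Lemma 5 carries (3) down the tree. It also shows, by induction from the leaves, that probes are answered correctly. A family that is catching up passes through earlier states of its parent, so the same argument applies to it.

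Finally, with $\mathbf v,\mathbf w$ padded by zeros,

$$B^+/\Omega=\begin{bmatrix}\tilde A&-\mathbf v\\\mathbf w^T&1\end{bmatrix}.$$

The principal minor of this matrix on $[k]\cup\{*\}$ is $\det(\tilde A+\mathbf v\mathbf w^T)[[k]]=\hat\rho_k$. Therefore (1) gives

$$
\Theta_k=\frac1{\rho_{k-1}}\begin{bmatrix}\rho_k&-y_k\\z_k&\hat\rho_{k-1}\end{bmatrix},\qquad\det\Theta_k=\frac{\hat\rho_k}{\rho_{k-1}}.
$$

These are the formulas of Step 2. None of them divides by $y_k$ or $z_k$. ∎

### 4.2. Worst-case Computational Complexity

Write $\Phi=2^{O(\sqrt{\log n})}(\log2\ell)^{O(1)}$, so that $\ell\,\Phi=n^{o(1)}\tilde O(\ell)$.

**Theorem 3 (Main Theorem).** *Under Assumptions 1 and 2, after $n^3\ell\,\Phi$ bit operations of preprocessing, each of the following can be performed deterministically in $n^2\ell\,\Phi$ bit operations in the worst case, in any order and any number of times:*

*(a) Given $\mathbf v,\mathbf w$, return all leading principal minors of $\hat A=A+\mathbf v\mathbf w^T$ and, if they are nonzero, replace $A$ by $\hat A$.*

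*(b) Given $\mathbf v$ or $\mathbf w$, return $(LD^{-1})^{-1}\mathbf v$ or $(U^TD^{-1})^{-1}\mathbf w$.*

*(c) Return any specified row of $L$ or column of $U$.*

*(d) Given $\mathbf v$, return $\det A$ and the integer vector $\det(A)\,A^{-1}\mathbf v$.*

*Proof.* Part (a) is Algorithm 1, and its Steps 1 and 2 alone give (b). For (c), take $\mathbf w^T$ to be row $i$ of $A$, so that $z_k=l_{ik}$ for $k\le i$. Taking $\mathbf v$ to be column $j$ gives $y_k=u_{kj}$ for $k\le j$.

For (d), eliminate the first $n$ indices of $\tilde A$. The Schur complement is an identity matrix, and the next $n$ entries of the right-hand side become $A^{-1}\mathbf v$. Hence $y_{n+j}=\rho_n(A^{-1}\mathbf v)_j$ for $j\in[n]$.

It remains to bound the costs. Put $\alpha=2\kappa(2c+1)$ and $\mu_i=m_i^2\beta_i$. Since $\beta_{i+1}=\alpha q\beta_i$,

$$
q\,\mu_{i+1}=\alpha\mu_i,\qquad \mu_0=n^2\ell\,2^{O(h)}. \tag{5}
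$$

Integers at level $i$ have $\tilde O(N_i\beta_i)=\tilde O(\alpha^im_0\beta_0)$ bits. All logarithmic factors and absolute constants below can therefore be absorbed into a single quantity $\Lambda=O(\log^{O(1)}(n\ell))$, common to all levels.

*Construction.* Forming the matrix of one child of a level-$i$ node has three parts:

- inverting $B[E]$, which costs $\tilde O(N_i^3\beta_i)$ by Lemma 4;
- applying Theorem 1, which costs $\tilde O(N_i^2H_i)$;
- evaluating (4) classically, which costs $\tilde O(N_i^2m_{i+1}\lambda_i)=\tilde O(N_i^2H_i)$.

Together they cost at most $\Lambda m_i\mu_i$. By (5), building a level-$i$ node with all its descendants, or building a new family for it, costs at most

$$
\sum_{j=0}^{h-i}q^{j+1}\Lambda m_{i+j}\mu_{i+j}\le \Lambda q\,m_i\mu_i\sum_{j=0}^{h}\alpha^j\le\mathcal C_i:=2\Lambda q\alpha^hm_i\mu_i.
$$

In particular, preprocessing costs $\mathcal C_0=n^3\ell\,\Phi$.

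*Operations.* Let $\mathcal T_i$ be the worst-case cost of a probe or commit at level $i$, including all work in descendants. Then $\mathcal T_h\le\Lambda\mu_h$.

For $i<h$, inducing one border costs $\tilde O(N_i^2\lambda_i)$. Dividing a child's answers by $\delta$ and reducing them to lowest terms costs $\tilde O(m_{i+1}N_i\beta_i)$. These two costs together are at most $\Lambda q\mu_i$. An operation causes at most $3q$ operations on children, and at most $2\mathcal C_i/m_{i+1}$ construction work. Thus

$$
\mathcal T_i\le3q(\mathcal T_{i+1}+\Lambda q\mu_i)+\frac{2\mathcal C_i}{m_{i+1}}\le3q\,\mathcal T_{i+1}+7\Lambda q^2\alpha^h\mu_i.
$$

Unrolling this recurrence with (5) gives

$$
\mathcal T_0\le7\Lambda q^2\alpha^h\mu_0\sum_{i=0}^h(3\alpha)^i=\Lambda\,2^{O(h)}\mu_0=n^2\ell\,\Phi.
$$

An update uses one probe and at most three commits at level 0, and at most $2\mathcal C_0/m_0$ work toward the next root. Step 2 and the maintenance and copying of $\tilde A$ cost $\tilde O(\mu_0)$. All of these are within $n^2\ell\,\Phi$. ∎

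Theorem 3 improves the bit complexity of a REF update, and of the solve that follows it, by a factor $n^{1-o(1)}$, apart from logarithmic factors in $\ell$. By Proposition 1, part (a) is optimal to within the factor $\Phi$. The explicit factors can be recovered at any time by $2n$ uses of part (c), which is also within $\Phi$ of their worst-case size.

### 4.3. Numerical Example

We illustrate one parent-to-child step on the data used by Escobedo (2022):

$$
A=\begin{bmatrix}3&8&7&1\\5&3&5&4\\6&-2&1&7\\7&-2&-6&11\end{bmatrix},\qquad\mathbf v=\begin{bmatrix}1\\5\\7\\2\end{bmatrix},\qquad\mathbf w=\begin{bmatrix}2\\6\\3\\4\end{bmatrix}.
$$

Take $B=A$, $E=\{1,2\}$ and $J=\{3,4\}$. Here $\rho_2=-31$, and an identity of the form (2), with $\delta=1$, is

$$
A[E]^{-1}=\begin{bmatrix}-3\\5\end{bmatrix}(31)^{-1}\begin{bmatrix}1&-13\end{bmatrix}+\begin{bmatrix}0&-1\\0&2\end{bmatrix}.
$$

The child (4), with the border induced by $(-\mathbf v,\mathbf w,1)$, is

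$$
\left[\begin{array}{rrr|r}31&-58&-51&64\\-28&51&47&-57\\-31&49&55&-57\\\hline24&-47&-36&51\end{array}\right].
$$

Eliminating its one hidden index gives

$$
\Theta_3=\frac1{31}\begin{bmatrix}-43&25\\-65&45\end{bmatrix}.
$$

Step 2 then yields $\rho_3=43$, $y_3=25$, $z_3=65$ and $\hat\rho_3=10$, in agreement with the explicit factorizations. No off-diagonal entry of $\hat L$ or $\hat U$ was formed.

## 5. Conclusion and Future Work

As long as the leading principal minors remain nonzero, an exact LU or Cholesky factorization can be maintained implicitly under rank-one updates, and used to solve SLEs, in $n^{2+o(1)}\tilde O(\ell)$ bit operations per step. The guarantee is deterministic, holds in the worst case, and does not depend on conditioning.

The result is asymptotic, and no implementation has been tested. Its constants are large. Unlike the explicit REF update, the algorithm uses GCD computations, and its background inversions need cubic working storage. When every entry of the factors is required after every update, the explicit algorithm remains preferable.

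Two questions are left open. The first is whether the factor $2^{O(\sqrt{\log n})}$ can be made polylogarithmic. The second is whether the same bound can be achieved with pivoting, for sequences of nonsingular matrices whose leading principal minors may vanish.

## References

Anand E, van den Brand J, Ghadiri M, Zhang DJ (2024) The bit complexity of dynamic algebraic formulas and their determinants. *Proc. ICALP*.

Bennett JM (1965) Triangular factors of modified matrices. *Numer. Math.* 7:217–221.

Birmpilis S, Labahn G, Storjohann A (2023) A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix. *J. Symbolic Comput.* 116; arXiv:2111.09949.

van den Brand J, Nanongkai D, Saranurak T (2019) Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. *Proc. FOCS*; arXiv:1905.05067.

Chen J, Davis TA, Lourenco C, Moreno-Centeno E (2021) Sparse exact factorization update. *Proc. 11th Workshop on Irregular Applications: Architectures and Algorithms*.

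Escobedo AR (2022) Exact matrix factorization updates for nonlinear programming. arXiv:2202.00520; *INFORMS J. Comput.*, doi:10.1287/ijoc.2021.0331.

Escobedo AR, Moreno-Centeno E (2015) Roundoff-error-free algorithms for solving linear systems via Cholesky and LU factorizations. *INFORMS J. Comput.* 27:677–689.

Escobedo AR, Moreno-Centeno E (2017) Roundoff-error-free basis updates of LU factorizations for the efficient validation of optimality certificates. *SIAM J. Matrix Anal. Appl.* 38:829–853.

Fisikopoulos V, Peñaranda L (2012) Faster geometric algorithms via dynamic determinant computation. arXiv:1206.7067.

von zur Gathen J, Gerhard J (2013) *Modern Computer Algebra*, 3rd ed. (Cambridge University Press).

Gill PE, Golub GH, Murray W, Saunders MA (1974) Methods for modifying matrix factorizations. *Math. Comp.* 28:505–535.

Gupta S, Sarkar S, Storjohann A, Valeriote J (2012) Triangular $x$-basis decompositions and derandomization of linear algebra algorithms over $K[x]$. *J. Symbolic Comput.* 47:422–453.

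Jeannerod CP, Villard G (2005) Essentially optimal computation of the inverse of generic polynomial matrices. *J. Complexity* 21:72–86.

Overmars MH (1983) *The Design of Dynamic Data Structures*. Lecture Notes in Computer Science 156 (Springer).

Reuter J (2026) Computing the determinant via the generalized Euclidean algorithm. arXiv:2608.21932.

Storjohann A (2005) The shifted number system for fast linear algebra on integer matrices. *J. Complexity* 21:609–650.

Storjohann A (2015) On the complexity of inverting integer and polynomial matrices. *Comput. Complexity* 24:777–821.

Wilkinson JH (1961) Error analysis of direct methods of matrix inversion. *J. ACM* 8:281–330.
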